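\documentclass[USenglish]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm,includeheadfoot]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\leb}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\flux}{\mathcal{F}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\restr}{\mathbin{\llcorner}}
\newcommand{\weakstarto}{\stackrel*\rightharpoonup}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

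\begin{document}

\title{Constant calibrations and uniqueness for planar branched transport from a single boundary source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized branched transport in a bounded convex planar domain, with one point source and an arbitrary sink distribution, both on the boundary.
A triple junction is known to be certified by a calibration that does not depend on the spatial variable.
We determine all concave transportation costs for which such a calibration exists in every problem of this kind below a given total mass.
They are exactly the costs for which all these problems have a unique solution, and they are characterized by one inequality between branching angles.
For these costs and $N$ sinks, the search over network topologies reduces to one second-order cone program in $2N$ unknowns.
The inequality fails for the classical branched transport and Steiner costs, but it holds for the boundary distance of every rotationally symmetric, nonnegatively curved disk with strictly convex boundary.
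The flat disk gives the cost $2\sin(m/2)$, continued constantly beyond $m=\pi$.
For this cost the medial axis of a convex domain is the network of an optimal transport from an incenter to the boundary curvature.
\end{abstract}

\section{Introduction}

In branched transport a material source $\mu_+$ has to be moved onto a sink $\mu_-$, and carrying a mass $m$ over unit distance costs $\tau(m)$ for a concave function $\tau$ \cite{Gi,Xia,BW}.
Concavity rewards joint transport and so produces ramified networks.
It also makes the problem non-convex.
The vertices of a network with prescribed topology can be found by convex optimization, but there are exponentially many topologies, and the optimal one may jump when the data are moved.

For sources and sinks on the boundary of a convex planar domain, Brancolini, Rossmanith, and Wirth \cite{BRW} and Dirks and Wirth \cite{DW} relax the problem to a convex one by adding a mass variable $s$ to the spatial variable $x$.
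Its optimality certificates, called calibrations, are divergence-free fields $\phi(x,s)$ subject to nonlocal constraints.
Two observations in \cite{DW} motivate this article.
The first is that a triple junction has, for every cost, a calibration which does not depend on $x$ \cite[Ex.\,2]{DW}.
The second is that for every nonlinear cost there are data with several optimal networks; the example given has two sources \cite[Prop.\,2.1, Fig.\,2]{DW}.
We ask what happens in between, with one source and many sinks.
For which costs do $x$-independent calibrations continue to exist, and for which costs is the optimal network always unique?
We show that both questions have the same answer.

\subsection{Existing results on calibrations and uniqueness}

Spatially constant calibrations go back to the paired calibrations of Lawlor and Morgan \cite{LM}.
Whether they are necessary for the minimality of a planar cone was studied by Futer et al.\ \cite{Fu}, with positive and negative answers.
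Volz et al.\ \cite{Vo} characterize the optimality of a single-source star by a condition of this type, and Marchese and Massaccesi \cite{MM} calibrate an infinite irrigation tree.
These results concern particular networks.
In general even non-constant calibrations need not exist.
The convex relaxation of the Steiner problem in \cite{BO} is not tight for the regular pentagon, and the lifting of the Mumford--Shah functional from \cite{ABD} is not tight for the crack tip \cite{CP}.

Uniqueness is known for generic data, both for power costs \cite{CMS} and for the planar Steiner problem \cite{Ba}.
The closest result for all data that we know comes from the stochastic heat equation.
Tsai \cite[Thm.\,2.4]{Ts} finds the unique optimal motion of finitely many point masses on a line into one point, for an action in which a cluster of mass $m$ gains $m^3/24$ per unit time.
Formally this is the small-angle limit of branched transport with the cost $2\sin(m/2)$.
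The sine also appears in the work of Cherkashin and Petrov \cite{ChP}.
They prove that planar branching points have degree three if $\tau^2$ is a mixture of squared sines with uncountable spectrum, and they give concave costs with junctions of degree four.

\subsection{Contributions of this article}

Suppose that a branch of mass $s_1$ leaves a trunk of mass $s_2$ at an optimal triple junction.
It is then deflected from the direction of the trunk by an angle $\vartheta(s_1,s_2)$, which is determined by $\tau$ \cite{Gi}.
Our condition on the cost is
\begin{equation}\label{eq:angle}
\vartheta(s_1,s_2)+\vartheta(s_2,s_3)\leq\vartheta(s_1,s_3)\qquad\text{for all }0<s_1<s_2<s_3<\bar M.
\end{equation}
In words, splitting off a branch in two steps deflects it no more than splitting it off at once.
Consider all problems in bounded convex planar domains with one boundary source, boundary sinks, and total mass below $\bar M$.
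\begin{itemize}
\item
Condition \eqref{eq:angle} holds if and only if all these problems have $x$-independent calibrations, and if and only if all of them have a unique solution (Theorem~\ref{thm:main}).
If it fails, both properties already fail for three sinks.
\item
Under \eqref{eq:angle} the relaxation of \cite{DW} is tight for these problems, and its three-dimensional dual reduces to a one-dimensional one.
The optimal flux is recovered from the dual solution by a pointwise maximization (Proposition~\ref{prop:unique}).
For $N$ sinks the dual is a cone program in $2N$ unknowns.
By contrast, the Steiner problem is NP-hard even for terminals on two parallel lines \cite{RTW}.
\item
The usual branched transport and Steiner costs violate \eqref{eq:angle}, and so does the urban planning cost beyond its linear range.
Strictly concave costs satisfying \eqref{eq:angle} arise from nonnegatively curved surfaces (Theorem~\ref{thm:surface}).
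For the chord cost $2\sin(m/2)$, where \eqref{eq:angle} is an equality, medial axes of convex domains are optimal networks (Theorem~\ref{thm:medial}).
\end{itemize}
Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:examples} treats the examples.

\subsection{Preliminaries}

We write $e(\alpha)=(\cos\alpha,\sin\alpha)$, and $\perp$ is the counterclockwise rotation by $\frac\pi2$.
Throughout, $\Omega\subset\R^2$ is bounded, open, and convex with outer normal $n$.
A \emph{transportation cost} is a nondecreasing concave function $\tau:[0,\infty)\to[0,\infty)$ with $\tau(0)=0$ and $\tau\not\equiv0$.
For $a,b>0$ it satisfies $\tau(a+b)\leq\tau(a)+\tau(b)$, with equality if and only if $\tau$ is linear on $[0,a+b]$.

A finite directed graph $G$ with straight edges $E_i$, unit directions $t_i$, and masses $m_i$ has the flux $\flux_G=\sum_im_it_i\hd^1\restr E_i$ and the \emph{weighted length} $\Lambda(G)=\sum_i\tau(m_i)\hd^1(E_i)$.
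A \emph{mass flux} from $\mu_+$ to $\mu_-$ is an $\R^2$-valued Radon measure $\flux$ on $\overline\Omega$ with $\dive\flux=\mu_+-\mu_-$ in $\R^2$.
Its cost is
\[
\E(\flux)=\inf\Big\{\liminf_k\Lambda(G_k)\,\Big|\,(\flux_{G_k},\dive\flux_{G_k})\weakstarto(\flux,\dive\flux)\Big\}.
\]
Projecting the vertices of $G$ onto $\overline\Omega$ does not increase $\Lambda(G)$.
We use the following known facts.
\begin{itemize}
\item[(F1)]
If $\mu_\pm$ have equal mass and are supported on $\partial\Omega$, then $\E$ has a minimizer \cite[Rem.\,1]{DW}.
\item[(F2)]
Let $\tau'(0)<\infty$. A mass flux splits as $\flux=\theta\hd^1\restr S+\flux^d$, where the \emph{network} $S=\{\theta\neq0\}$ is countably rectifiable and $\flux^d$ vanishes on sets of finite length.
One has $\E(\flux)=\lambda_\flux(\overline\Omega)$ for the \emph{cost measure} $\lambda_\flux=\tau(|\theta|)\hd^1\restr S+\tau'(0)|\flux^d|$ \cite[Prop.\,2.32]{BW}.
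\item[(F3)]
Let $\Psi:[0,M]\to\R^2$ be continuous and affine between finitely many nodes.
If $|\Psi(s)-\Psi(s')|\leq\tau(|s-s'|)$ holds for all pairs of nodes, then it holds for all $s,s'$ \cite[Thm.\,3.1]{DW}.
\end{itemize}

\section{Constant calibrations for the single-source problem}\label{sec:main}

We first derive the reduced dual problem and state the characterization.
We then construct calibrations, deduce uniqueness, and finally show that the angle condition is necessary.

\subsection{The single-source problem and its reduced dual}

\begin{definition}[Single-source problem]
A \emph{single-source problem of mass $M>0$} consists of a domain $\Omega$, a source $\mu_+=M\delta_P$ with $P\in\partial\Omega$, and a nonnegative measure $\mu_-$ of mass $M$ on $\partial\Omega\setminus\{P\}$.
The task is to minimize $\E$ among the mass fluxes from $\mu_+$ to $\mu_-$.
\end{definition}

We translate $P$ to the origin and parameterize $\partial\Omega$ counterclockwise by arclength, $\gamma:[0,L]\to\partial\Omega$ with $\gamma(0)=\gamma(L)=0$.
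Set
\[
g(\gamma(t))=\mu_-(\gamma([0,t))),\qquad\sigma(s)=\leb^1(\{g\circ\gamma\leq s\}),\qquad y(s)=\gamma(\sigma(s))
\]
for $t\in[0,L)$ and $s\in[0,M]$.
Then $y$ pushes $\leb^1\restr(0,M)$ forward to $\mu_-$, so $y(s)$ is the destination of the particle with label $s$.

As in \cite[\S\,2.2]{DW}, where $M-u$ is used instead of $u$, mass fluxes correspond one-to-one to \emph{images} $u\in\BV(\Omega)$ via
\[
\flux=-(\bar Du)^\perp,\qquad\bar Du=Du+(g-u)\,n\,\hd^1\restr\partial\Omega.
\]
The mass $|\theta|$ is the jump height of $u$ in $\Omega$ and equals $|g-u|$ on $\partial\Omega$.

\begin{definition}[Constant calibration]
Let
\begin{gather*}
\K=\Big\{\psi\in L^\infty((0,M);\R^2)\,\Big|\,\Big|\int_{s_1}^{s_2}\psi\,\d s\Big|\leq\tau(s_2-s_1)\text{ for all }0\leq s_1<s_2\leq M\Big\},\\
\D(\psi)=\int_0^M\psi\cdot y\,\d s.
\end{gather*}
A \emph{constant calibration} is a $\psi\in\K$ with $\D(\psi)=\min\E$.
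\end{definition}

For $\psi\in\K$ we put $\Phi(s)=\int_0^s\psi^\perp\,\d r$ and continue $\Phi$ constantly outside $[0,M]$.
The integral of $n$ over the arc $\{g>s\}$ is $y(s)^\perp$, so Fubini's theorem gives
\begin{equation}\label{eq:boundary}
\int_{\partial\Omega}\Phi(g)\cdot n\,\d\hd^1=\D(\psi).
\end{equation}

\begin{remark}[Relation to the lifted problem]
Up to the reflection $s\mapsto M-s$, the divergence-free field $\phi(x,s)=(\psi(s)^\perp,0)$ is admissible in the predual problem of \cite[Thm.\,2.3, Rem.\,2]{DW}.
By \eqref{eq:boundary} its value there is $\D(\psi)$.
Hence the relaxation of \cite{DW} has the minimum value $\min\E$ whenever a constant calibration exists.
\end{remark}

We isolate the calibration argument together with its equality case.

\begin{lemma}[Calibration inequality]\label{lem:cal}
Let $W\in\BV(\Omega;\R^2)$ and $h:\partial\Omega\to\R^2$ be bounded and measurable. Suppose that
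\begin{equation}\label{eq:rankone}
\bar DW:=DW+(h-W)\otimes n\,\hd^1\restr\partial\Omega=(\xi\otimes\nu)\,\lambda,\qquad|\xi|\leq1=|\nu|,
\end{equation}
for a finite measure $\lambda\geq0$ on $\overline\Omega$.
Then $\int_{\partial\Omega}h\cdot n\,\d\hd^1\leq\lambda(\overline\Omega)$.
If equality holds, then $\xi=\nu$ $\lambda$-almost everywhere, and $W=\nabla w$ for a convex Lipschitz function $w$ on $\overline\Omega$ with
\begin{equation}\label{eq:support}
w(x)\geq w(z)+h(z)\cdot(x-z)\qquad\text{for all }x\in\overline\Omega\text{ and almost all }z\in\partial\Omega.
\end{equation}
In particular, $(w\circ\gamma)'=h(\gamma)\cdot\gamma'$ almost everywhere.
\end{lemma}
\begin{proof}
By the divergence theorem, $\int_{\partial\Omega}h\cdot n\,\d\hd^1=\tr\bar DW(\overline\Omega)=\int\xi\cdot\nu\,\d\lambda\leq\lambda(\overline\Omega)$.
Equality forces $\xi=\nu$, so that $\bar DW$ is symmetric and positive semidefinite.
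In $\Omega$ this means $W=\nabla w$ with $w$ convex.
On $\partial\Omega$ it means that $h-W$ is a nonnegative multiple of $n$.
For almost every $z\in\partial\Omega$ the trace $W(z)$ is a limit of gradients $\nabla w(x_k)$ with $x_k\to z$.
Hence \eqref{eq:support} holds with $W(z)$ in place of $h(z)$, and then also as stated, because $n(z)\cdot(x-z)\leq0$.
The last claim follows by letting $x\to z$ along $\partial\Omega$ from both sides.
\end{proof}

Let $\tau'(0)<\infty$ and $\psi\in\K$, and let $\flux$ be a mass flux with image $u$.
We have $|\Phi(s)-\Phi(s')|\leq\tau(|s-s'|)\leq\tau'(0)|s-s'|$ on $\R$.
By the chain rule for scalar $\BV$ functions \cite[Thm.\,3.99]{AFP}, \eqref{eq:rankone} therefore holds with
\begin{equation}\label{eq:choice}
W=\Phi(u),\qquad h=\Phi(g),\qquad\nu=\frac{\d\bar Du}{\d|\bar Du|},\qquad\lambda=\lambda_\flux.
\end{equation}
Together with \eqref{eq:boundary} this yields the weak duality
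\begin{equation}\label{eq:weak}
\D(\psi)\leq\E(\flux).
\end{equation}

\subsection{The angle condition}

\begin{definition}[Deflection and opening angle]
For $0<s_1<s_2$ and $a,b>0$ define $\vartheta(s_1,s_2)\in[0,\frac\pi2)$ and $\beta(a,b)\in[0,\pi)$ by
\[
\cos\vartheta(s_1,s_2)=\frac{\tau(s_1)^2+\tau(s_2)^2-\tau(s_2-s_1)^2}{2\tau(s_1)\tau(s_2)},\qquad
\beta(a,b)=\vartheta(a,a+b)+\vartheta(b,a+b).
\]
\end{definition}

In the triangle with sides $\tau(a),\tau(b),\tau(a+b)$, the two summands of $\beta(a,b)$ are the angles adjacent to the side $\tau(a+b)$.
Thus $\beta(a,b)$ is the exterior angle at the remaining vertex.
All three angles vanish if $\tau$ is linear on $[0,a+b]$, and all are positive otherwise.

\begin{theorem}[Characterization of the costs]\label{thm:main}
For a transportation cost $\tau$ and $\bar M\in(0,\infty]$ the following are equivalent.
\begin{itemize}
\item[(a)] Every single-source problem of mass $M<\bar M$ has a constant calibration.
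\item[(b)] Every single-source problem of mass $M<\bar M$ has exactly one optimal mass flux.
\item[(c)] The angle condition \eqref{eq:angle} holds.
\item[(d)] Whenever $a,b,c>0$, $a+b+c<\bar M$, and $\beta(a,b),\beta(b,c)>0$, there are $A_0,\dots,A_3\in\R^2$ such that the open segments $(A_0,A_2)$ and $(A_1,A_3)$ meet and
\begin{gather*}
|A_2-A_0|\leq\tau(a+b),\qquad|A_3-A_1|\leq\tau(b+c),\\
|A_1-A_0|\geq\tau(a),\quad|A_2-A_1|\geq\tau(b),\quad|A_3-A_2|\geq\tau(c),\quad|A_3-A_0|\geq\tau(a+b+c).
\end{gather*}
\end{itemize}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:necessity}.
We begin with two consequences of \eqref{eq:angle}.

\begin{lemma}[Necessary properties of the cost]\label{lem:cost}
Assume \eqref{eq:angle}. Then $\tau'(0)<\infty$.
If $\tau$ is affine near an interval $[s_2,s_3]\subset(0,\bar M)$ of positive length, then it is linear on $[0,s_3]$.
In particular, $\tau$ is strictly increasing on $[0,\bar M)$.
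\end{lemma}
\begin{proof}
The definition of $\vartheta$ gives $\tau(h)\leq\tau(s+h)-\tau(s)+\tau(s)\vartheta(s,s+h)$.
Fix $0<m<\bar M/2$, take $h=m/N$, and sum over $s=m,m+h,\dots,2m-h$.
By \eqref{eq:angle} we obtain $N\tau(m/N)\leq\tau(2m)(1+\vartheta(m,2m))$ for all $N$, so $\tau'(0)<\infty$.

If $\tau$ has constant slope $p$ near $[s_2,s_3]$, then $\cos\vartheta(s_1,s_2)$ and $\cos\vartheta(s_1,s_3)$ both tend to $p/\tau'(0)$ as $s_1\to0$.
Hence \eqref{eq:angle} implies $\vartheta(s_2,s_3)=0$, and $\tau$ is linear on $[0,s_3]$.
\end{proof}

The lemma excludes $\tau(m)=m^\alpha$ with $\alpha<1$ and the Steiner cost for every $\bar M$.
It excludes the urban planning cost $\min\{am,m+b\}$ as soon as $\bar M>b/(a-1)$.

For $a,b,c>0$ and $M=a+b+c$ we glue two branching triangles along their common side,
\begin{equation}\label{eq:quad}
A_0=0,\quad A_1=\tau(a)e(-\vartheta(a,a+b)),\quad A_2=\tau(a+b)e(0),\quad A_3=\tau(M)e(\vartheta(a+b,M)).
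\end{equation}
Then $A_2-A_1=\tau(b)e(\vartheta(b,a+b))$ and $A_3-A_2=\tau(c)e(\beta(a+b,c))$.
Let $\zeta=\beta(a+b,c)-\vartheta(b,a+b)\in(-\pi,\pi)$ be the angle from the first of these vectors to the second.
The law of cosines at $A_0$ and at $A_2$ shows
\begin{equation}\label{eq:equiv}
\vartheta(a,a+b)+\vartheta(a+b,M)\leq\vartheta(a,M)
\iff|A_3-A_1|\leq\tau(b+c)
\iff|\zeta|\geq\beta(b,c).
\end{equation}

\begin{lemma}[Comparison quadrilaterals]\label{lem:cd}
Condition (c) implies condition (d).
\end{lemma}
\begin{proof}
By \eqref{eq:equiv}, the points \eqref{eq:quad} satisfy all six inequalities in (d).
Fix $b,c$ and regard $\zeta$ as a function of $a$.
It is continuous, and it tends to $\beta(b,c)>0$ as $a\to0$, since $\tau$ is continuous at $0$ by Lemma~\ref{lem:cost}.
By \eqref{eq:equiv} it never vanishes, so $\zeta>0$.
The triangles $A_0A_1A_2$ and $A_0A_2A_3$ are nondegenerate and lie on opposite sides of $A_0A_2$.
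Their union has an interior angle below $\pi$ at $A_0$ and the interior angle $\pi-\zeta$ at $A_2$.
It is therefore a strictly convex quadrilateral, and its open diagonals meet.
\end{proof}

\subsection{Construction of calibrations}

For finitely many sinks we read off a network from the Lagrange multipliers of the dual problem.
The multiplier of the constraint on an interval of labels becomes an edge which carries the particles in that interval.
These edges fit together to a tree provided that any two of the intervals are nested or disjoint.
We achieve this by uncrossing, a standard device in combinatorial optimization \cite{Sch}.
The uncrossing step uses the equilibrium stress of a quadrilateral, which is familiar from rigidity theory \cite{Co}.

\begin{proposition}[Networks from multipliers]\label{prop:finite}
Assume (d). Let $0=s_0<\dots<s_N=M<\bar M$, let $0,y_1,\dots,y_N\in\overline\Omega$, and set $\tau_{ij}=\tau(s_j-s_i)$.
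Then there is a graph $G$ in $\overline\Omega$, with masses at most $M$, which transports $M\delta_0$ to $\sum_k(s_k-s_{k-1})\delta_{y_k}$ and satisfies
\begin{equation}\label{eq:socp}
\Lambda(G)\leq\max\Big\{\sum_{k=1}^N(\Psi_k-\Psi_{k-1})\cdot y_k\,\Big|\,\Psi_0=0,\ |\Psi_j-\Psi_i|\leq\tau_{ij}\text{ for all }i<j\Big\}.
\end{equation}
\end{proposition}
\begin{proof}
Fix a maximizer $\Psi$ and call a pair $i<j$ \emph{tight} if $|\Psi_j-\Psi_i|=\tau_{ij}$.
The point $\Psi=0$ is strictly feasible.
Hence the Karush--Kuhn--Tucker conditions, written in the variables $\Psi_k-\Psi_{k-1}$, provide multipliers $\omega_{ij}\geq0$ which vanish on non-tight pairs and satisfy
\begin{equation}\label{eq:kkt}
\sum_{i<k\leq j}\omega_{ij}(\Psi_j-\Psi_i)=y_k,\qquad k=1,\dots,N.
\end{equation}
For every such $\omega$ the maximum in \eqref{eq:socp} equals $\sum\omega_{ij}\tau_{ij}^2$, so the set of multipliers is compact.
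List the pairs in order of nondecreasing $j-i$ and choose the lexicographically largest multiplier.

We claim that there are no $i_0<i_1<i_2<i_3$ with $\omega_{i_0i_2}>0$ and $\omega_{i_1i_3}>0$.
Suppose otherwise.
Abbreviate these indices by $0,1,2,3$, and let $a,b,c$ be the successive differences of the corresponding labels.

If $\beta(a,b)=0$, then $\tau_{02}=\tau_{01}+\tau_{12}$.
Since $02$ is tight, so are $01$ and $12$, and the three difference vectors have the same direction.
For small $\varepsilon>0$ we may thus decrease $\omega_{02}$ by $\varepsilon/\tau_{02}$ and increase $\omega_{01}$ and $\omega_{12}$ by $\varepsilon/\tau_{01}$ and $\varepsilon/\tau_{12}$.
This preserves \eqref{eq:kkt} and contradicts maximality.
The case $\beta(b,c)=0$ is symmetric.

In the remaining case, (d) provides points with $(1-p)A_0+pA_2=(1-q)A_1+qA_3$ for some $p,q\in(0,1)$.
Put $(\alpha_0,\dots,\alpha_3)=(1-p,\,q-1,\,p,\,-q)$ and $\rho_{ij}=-\alpha_i\alpha_j$.
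Then $\rho_{ij}$ is negative for the diagonals $02$ and $13$ and positive for the other four pairs.
Since $\sum_i\alpha_i=0$, arbitrary points $Z_i$ satisfy
\[
\sum_{i<j}\rho_{ij}|Z_j-Z_i|^2=\Big|\sum_i\alpha_iZ_i\Big|^2.
\]
Both diagonals are tight, so
\[
\Big|\sum_i\alpha_i\Psi_i\Big|^2=\sum_{i<j}\rho_{ij}|\Psi_j-\Psi_i|^2\leq\sum_{i<j}\rho_{ij}\tau_{ij}^2\leq\sum_{i<j}\rho_{ij}|A_j-A_i|^2=0.
\]
Consequently all six pairs are tight and $\sum_i\alpha_i\Psi_i=0$.
For each fixed $i$ this gives $\sum_j\alpha_i\alpha_j(\Psi_j-\Psi_i)=0$.
When we sum over $i<k$, the terms with $j<k$ cancel, which leaves $\sum_{i<k\leq j}\rho_{ij}(\Psi_j-\Psi_i)=0$.
Hence $\omega+\varepsilon\rho$ is a multiplier for small $\varepsilon>0$.
Only the diagonal entries decrease, and the entry of the pair $12$, which precedes both of them, increases.
This contradicts maximality and proves the claim.

The intervals $I=(s_i,s_j)$ with $\omega_{ij}>0$ are thus pairwise nested or disjoint.
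For these set $v_I=\omega_{ij}(\Psi_j-\Psi_i)$ and $x_I=\sum_{J\supseteq I}v_J$, and draw an edge of mass $s_j-s_i$ from $x_I-v_I$ to $x_I$.
By \eqref{eq:kkt}, the edges with $I\supseteq(s_{k-1},s_k)$ form a path from $0$ to $y_k$.
The graph is the superposition of these paths with masses $s_k-s_{k-1}$, so it has the required divergence.
Its weighted length is $\sum\omega_{ij}\tau_{ij}^2$.
Finally we project its vertices onto $\overline\Omega$.
\end{proof}

\begin{proposition}[Existence of constant calibrations]\label{prop:exist}
Condition (c) implies condition (a).
\end{proposition}
\begin{proof}
Divide $(0,M)$ into $N$ equal intervals, and let the step function $y^N$ agree with $y$ at their midpoints.
Since $\sigma$ is monotone, $y^N\to y$ in $L^1$.
By Lemma~\ref{lem:cd} we may apply Proposition~\ref{prop:finite} to the values of $y^N$.
Interpolate the maximizer $\Psi$ linearly and call its derivative $\psi^N$.
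By (F3) we have $\psi^N\in\K$, and the graphs obtained satisfy $\Lambda(G_N)\leq\int_0^M\psi^N\cdot y^N\,\d s$.

Now $|\psi^N|\leq\tau'(0)<\infty$ and $|\flux_{G_N}|(\overline\Omega)\leq\frac M{\tau(M)}\Lambda(G_N)$.
Along a subsequence we therefore have $\psi^N\weakstarto\psi\in\K$ in $L^\infty$ and $\flux_{G_N}\weakstarto\flux$, where $\flux$ is a mass flux from $\mu_+$ to $\mu_-$.
The definition of $\E$ gives $\E(\flux)\leq\D(\psi)$.
By \eqref{eq:weak}, $\psi$ is a constant calibration.
\end{proof}

In particular, under (c) the optimal cost for $N$ boundary sinks, listed counterclockwise from the source, is the value of the second-order cone program in \eqref{eq:socp}.

\subsection{Reconstruction of the optimal flux}

Let $T\subset[0,M]$ be the essential range of $g$ with respect to $\hd^1$.
This closed set contains $0$ and $M$, and $y$ is constant on each component of its complement.
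We call these components \emph{gaps}.
If $\psi\in\K$ is replaced by its mean value on every gap, then $\D(\psi)$ and the values of the primitive of $\psi$ on $T$ do not change.
The new function lies in $\K$ by (F3), applied to finite sets of nodes in $T$.
So calibrations may be taken constant on the gaps.

\begin{proposition}[Reconstruction and uniqueness]\label{prop:unique}
Assume (c) and $M<\bar M$. Let $\psi$ be a constant calibration which is constant on the gaps, and set
\[
f_s(x)=\int_0^s\psi(r)^\perp\cdot(x-y(r))\,\d r.
\]
Then the optimal mass flux $\flux$ is unique, and its image and cost measure satisfy
\[
u(x)\in\argmax_{s\in[0,M]}f_s(x)\quad\text{for almost all }x\in\Omega,\qquad\lambda_\flux\restr\Omega=\Delta\max_{s\in[0,M]}f_s.
\]
\end{proposition}
\begin{proof}
Let $\flux$ be any optimal flux.
Then equality holds in Lemma~\ref{lem:cal} with the choice \eqref{eq:choice}.
Normalize the resulting convex function by $w(0)=0$.
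Integrating its tangential derivative and using Fubini's theorem, we find
\[
w(\gamma(t))=\int_{\{\sigma<t\}}\psi(r)^\perp\cdot(\gamma(t)-y(r))\,\d r.
\]
The integrand vanishes where $\sigma(r)=t$.
Hence the right-hand side equals $f_s(\gamma(t))$ whenever $\sigma\leq t$ on $(0,s)$ and $\sigma\geq t$ on $(s,M)$.
This is the case for $s=g(\gamma(t))$ and also for $t=\sigma(s)$, so that
\begin{equation}\label{eq:touch}
w(z)=f_{g(z)}(z)\quad\text{for }z\in\partial\Omega,\qquad w(y(s))=f_s(y(s))\quad\text{for }s\in[0,M].
\end{equation}

The affine function $f_s$ has gradient $\Phi(s)$.
By \eqref{eq:support} and \eqref{eq:touch}, $f_{g(z)}\leq w$ for almost every $z$.
By continuity, $f_s\leq w$ for all $s\in T$.
The same holds in the gaps, where $f_s$ depends affinely on $s$.
By \eqref{eq:touch}, every $f_s$ thus touches $w$ from below.

Let $\hat u$ be the truncation of $u$ to $[0,M]$.
At almost every $x$ we have $\nabla w(x)=\Phi(\hat u(x))$.
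Two affine functions with equal gradient which touch $w$ from below coincide, so $w(x)=f_{\hat u(x)}(x)$.
Hence $w=\max_sf_s$, which does not depend on $\flux$.
Then $\bar DW=(\nu\otimes\nu)\lambda_\flux$ does not depend on $\flux$ either, and $\lambda_\flux\restr\Omega=\Delta w$.

On the network, $|\xi|=1$ means that $\tau(|\theta|)$ is the distance between two values of $\Phi$, so $\tau(|\theta|)\leq\tau(M)$.
By Lemma~\ref{lem:cost} it follows that $|\theta|\leq M$ and that $|\theta|$ is determined by $\tau(|\theta|)$.
In view of (F2), $\lambda_\flux$ therefore determines $|\flux|$.
Any two optimal fluxes $\flux,\flux'$ thus agree up to a pointwise sign.
If $B$ is the set where they agree, then $\frac12(\flux+\flux')=\flux\restr B$ is a mass flux of cost $\lambda_\flux(B)$.
Optimality forces $\lambda_\flux(\overline\Omega\setminus B)=0$, that is, $\flux=\flux'$.
Finally, truncation does not increase the cost, so $u=\hat u$.
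\end{proof}

For $N$ sinks, $w$ is a maximum of $N+1$ affine functions.
Inside $\Omega$ the optimal network then consists of the edges of the associated power diagram.

\subsection{Necessity of the angle condition}\label{sec:necessity}

Consider a source $y_0$ and three sinks $y_1,y_2,y_3$.
A \emph{tree of type $k$} has two junctions $J_0,J_1$ and five edges: $y_0J_0$, $J_0y_k$, $J_0J_1$, and one from $J_1$ to each of the other two sinks.
Edges may have length zero, and their masses are determined by those of the sinks.
Let $V_k$ be the least weighted length of such a tree.
It is attained with junctions in $\overline\Omega$.
The next lemma is standard, but we include the argument since $\E$ is defined by relaxation.

\begin{lemma}[Reduction to trees]\label{lem:trees}
For a single-source problem with three sinks, $\min\E=\min\{V_1,V_2,V_3\}$.
\end{lemma}
\begin{proof}
Only the lower bound needs proof.
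Replacing $\tau$ by $\min\{\tau(m),Cm\}$ with large $C$ does not increase $\E$ and does not change the $V_k$, so we may assume $\tau(m)\leq Cm$.
Let $G_j$ be graphs which approximate a mass flux $\flux$ with $\Lambda(G_j)\to\E(\flux)$.
They may be taken in a fixed square \cite[Lem.\,2.4]{BW}.
The finitely supported measures $\mu_+-\mu_--\dive\flux_{G_j}$ then tend to zero in the Kantorovich--Rubinstein norm.
We can thus make the divergence exact by adding segments whose total weighted length tends to zero.

By concavity, mass can be pushed around any undirected loop, in one of the two directions and without increasing $\Lambda$, until an edge is empty.
Repeating this leaves a tree whose leaves are among the $y_k$.
We straighten it at non-terminal vertices of degree two and insert edges of length zero.
The result is a tree of one of the three types.
\end{proof}

\begin{proposition}[Bifurcation with three sinks]\label{prop:necessity}
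If \eqref{eq:angle} fails, then some single-source problem of mass $M<\bar M$ with three sinks has two different optimal fluxes and satisfies $\D(\psi)<\min\E$ for all $\psi\in\K$.
\end{proposition}
\begin{proof}
Choose $a,b,c>0$ with $M=a+b+c<\bar M$ for which the inequalities in \eqref{eq:equiv} fail, so that $|A_3-A_1|>\tau(b+c)$.
Then $\tau$ is not linear on $[0,a+b]$.
Indeed, otherwise $A_1=\frac a{a+b}A_2$, and (F3) with the nodes $0,a+b,M$ and the values $A_0,A_2,A_3$ would give $|A_3-A_1|\leq\tau(b+c)$.
Hence all angles below lie in $(0,\pi)$.

Put $J_0=(0,0)$, $J_1=(\ell,0)$, and
\begin{align*}
y_0&=(-\cot\vartheta(a+b,M),-1),&y_1&=(\ell+\cot\vartheta(a,a+b),-1),\\
y_3&=(\cot\beta(a+b,c),1),&y_2&=(\ell+\cot\vartheta(b,a+b),1).
\end{align*}
Let $\ell_0=\max\{0,\cot\beta(a+b,c)-\cot\vartheta(b,a+b)\}$.
For $\ell>\ell_0$ the points $y_0,\dots,y_3$ are the vertices of a trapezoid $\Omega$ in counterclockwise order.
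We place the source at $y_0$ and sinks of masses $a,b,c$ at $y_1,y_2,y_3$.
Let $G_\ell$ be the tree of type $3$ with junctions $J_0,J_1$.
Each junction lies inside the convex hull of its three neighbors, so $G_\ell\subset\overline\Omega$.

In a tree of type $3$, let $v_{ij}$ be the vector of the edge which serves the sinks $y_{i+1},\dots,y_j$.
For arbitrary points $\Psi_k$ we have
\begin{equation}\label{eq:tree}
\sum_{k=1}^3(\Psi_k-\Psi_{k-1})\cdot(y_k-y_0)=\sum_{ij\in\{03,02,01,12,23\}}(\Psi_j-\Psi_i)\cdot v_{ij}.
\end{equation}
For $\Psi=A$ the right-hand side is at most the weighted length of the tree.
Equality holds for $G_\ell$, whose edge vectors are positive multiples of the $A_j-A_i$.
Hence $V_3(\ell)=\Lambda(G_\ell)$.

At $\ell=\ell_0$ the edges of mass $b$ and $c$ share their initial point or their final point.
Their unit directions, weighted by $\tau(b)$ and $\tau(c)$, add up to $A_3-A_1$.
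Move the shared endpoint of these two edges by a distance $\varepsilon$, in the direction $A_3-A_1$ if it is the initial point and in the opposite direction otherwise.
Connect it to its old position by an edge of mass $b+c$.
The weighted length changes by $\varepsilon(\tau(b+c)-|A_3-A_1|)+O(\varepsilon^2)$, which is negative for small $\varepsilon$.
By continuity, $G_\ell$ is not optimal for $\ell$ slightly above $\ell_0$.
Lemma~\ref{lem:trees} gives $\min\{V_1,V_2\}<V_3$ for such $\ell$.

As $\ell\to\infty$ we have $V_3=\tau(a+b)\ell+O(1)$.
A tree of type $1$ or $2$ contains two edge-disjoint paths from $\{y_0,y_3\}$ to $\{y_1,y_2\}$.
Almost every vertical line separating these two pairs is therefore crossed by at least two edges, whose masses add up to at least $a+b$.
Only finitely many masses occur, and $\tau$ is not linear on $[0,a+b]$.
So the values of $\tau$ on the crossing edges add up to at least $\tau(a+b)+\delta$ for a fixed $\delta>0$.
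Thus $\min\{V_1,V_2\}>V_3$ for large $\ell$.

The $V_k$ are continuous in $\ell$, so we can fix $\ell>\ell_0$ with $\min\{V_1,V_2\}=V_3$.
Then $G_\ell$ and a tree $G'$ of type $1$ or $2$ are both optimal.
Suppose that they have the same flux.
Near $J_0$ and near $J_1$ its support consists of three distinct rays.
This is impossible away from the vertices of $G'$, so $J_0$ and $J_1$ are the two junctions of $G'$, in some order.
In $G'$ the sinks $y_1$ and $y_2$ are attached to different junctions, so one of them is attached to the point $(0,0)$.
Near that sink the two fluxes differ, a contradiction.

Finally, let $\psi\in\K$ and let $\Psi_0=0,\Psi_1,\Psi_2,\Psi_3$ be the values of its primitive at $0,a,a+b,M$.
By \eqref{eq:tree} for $G_\ell$ we have $\D(\psi)\leq\Lambda(G_\ell)=\min\E$, and equality would force $\Psi=A$.
This is excluded by $|A_3-A_1|>\tau(b+c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
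Condition (c) implies (a), (b), and (d) by Propositions~\ref{prop:exist} and~\ref{prop:unique} and Lemma~\ref{lem:cd}.
If (c) fails, then (a) and (b) fail by Proposition~\ref{prop:necessity}.
Condition (d) fails as well.
Otherwise Proposition~\ref{prop:finite} and (F3) would give some $\psi\in\K$ with $\min\E\leq\D(\psi)$ for the problem of Proposition~\ref{prop:necessity}.
\end{proof}

\section{Costs with the angle condition and explicit optimal networks}\label{sec:examples}

We now construct strictly concave costs to which the theory applies, and then study the case in which the angle condition is an equality.

\subsection{Boundary distances of nonnegatively curved disks}

\begin{theorem}[Costs from curved surfaces]\label{thm:surface}
Let $\Sigma$ be a smooth, compact, rotationally symmetric Riemannian disk with nonnegative Gauss curvature, whose boundary has length $2\bar M$ and positive geodesic curvature.
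For $m\leq\bar M$ let $\tau(m)$ be the distance in $\Sigma$ between the ends of a boundary arc of length $m$, and continue $\tau$ constantly beyond $\bar M$.
Then $\tau$ is a transportation cost which is strictly concave on $[0,\bar M]$ and satisfies (a)--(d).
\end{theorem}
\begin{proof}
Since the boundary is strictly convex, shortest paths between boundary points are geodesics which meet the boundary only at their ends.
Let $q_0,\dots,q_3$ be distinct boundary points in cyclic order, with mutual distances $d_{ij}$.
Shortest paths from $q_0$ to $q_2$ and from $q_1$ to $q_3$ meet at an interior point $o$.
They are transversal there, since otherwise they would coincide.
The broken paths $q_0oq_3$ and $q_1oq_2$ are therefore not shortest, and $d_{02}+d_{13}>d_{03}+d_{12}$.

Let $d(m)$ be the distance between the ends of a boundary arc of length $m\in[0,2\bar M]$.
Placing the four points at arclengths $0,h,m,m+h$ gives $2d(m)>d(m+h)+d(m-h)$.
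So $d$ is strictly concave.
It is also symmetric about $\bar M$ and hence increasing on $[0,\bar M]$.
Thus $\tau$ is a transportation cost.

Now place the points at arclengths $0,a,a+b,a+b+c<\bar M$.
Let $A_k\in T_o\Sigma\cong\R^2$ have the initial direction and the length of the geodesic arc from $o$ to $q_k$.
The open segments $(A_0,A_2)$ and $(A_1,A_3)$ meet at the origin and have the lengths $d_{02}$ and $d_{13}$.
As $\Sigma$ has nonnegative curvature and convex boundary, Toponogov's theorem \cite[Thm.\,10.3.1]{BBI} applies.
It says that the ends of two shortest paths issuing from one point are at most as far apart as the ends of two Euclidean segments with the same lengths and the same angle.
Hence $|A_j-A_i|\geq d_{ij}$ for the four remaining pairs, which is (d).
\end{proof}

\begin{example}[Spherical caps and the chord cost]
A convex cap of the unit sphere whose boundary circle has radius $r<1$ gives
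\[
\tau(m)=2\arcsin\Big(r\sin\frac m{2r}\Big)\quad\text{for }m\leq\bar M=\pi r.
\]
The flat unit disk gives the \emph{chord cost}
\[
\tau^\circ(m)=2\sin\frac{\min\{m,\pi\}}2,\qquad\bar M=\pi.
\]
By the inscribed angle theorem, $\vartheta(s_1,s_2)=\frac12(s_2-s_1)$ for $s_2\leq\pi$, so \eqref{eq:angle} is an equality.
By Lemma~\ref{lem:cost}, $\bar M$ cannot be increased in either case.
\end{example}

\subsection{Optimal networks for the chord cost}

For $\tau^\circ$ and $M<\pi$, the function $\psi(s)=e(s)$ makes all constraints of $\K$ active at once.
It therefore calibrates junctions of every degree.

\begin{example}[Junctions of arbitrary degree]
Let $0=s_0<\dots<s_N=M<\pi$.
On the unit circle place a source at $-e(M/2)$ and sinks of mass $s_k-s_{k-1}$ at $e(\frac{s_{k-1}+s_k}2)$.
We have $\int_{s}^{s'}e(r)\,\d r=\tau^\circ(s'-s)e(\frac{s+s'}2)$.
After translating the source to the origin, this gives $\D(e)=\tau^\circ(M)+\sum_k\tau^\circ(s_k-s_{k-1})$, which is the weighted length of the star through the center.
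That star, whose junction has degree $N+1$, is thus the unique optimal network.
\end{example}

For the chord cost, the optimal value is also that of a local convex inpainting problem in two dimensions.
Let $|\cdot|_*$ denote the variation of a matrix-valued measure with respect to the nuclear norm, the sum of the singular values.

\begin{proposition}[Convex formulation without lifting]
For a single-source problem with cost $\tau^\circ$ and mass $M<\pi$,
\[
\min\E=\min_{W\in\BV(\Omega;\R^2)}|DW|_*(\Omega)+\int_{\partial\Omega}|W-e(g)|\,\d\hd^1.
\]
\end{proposition}
\begin{proof}
If $u$ is the optimal image, then by the chain rule the functional on the right is at most $\min\E$ at $W=e(u)$.
Conversely, let $\psi$ be a constant calibration.
The map $e(s)\mapsto\Phi(s)$, $s\in[0,M]$, is $1$-Lipschitz.
By Kirszbraun's theorem it extends to a $1$-Lipschitz map $H:\R^2\to\R^2$.
Let $H_\varepsilon$ be a mollification of $H$.
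The nuclear norm is dual to the operator norm, so the divergence theorem and the chain rule for $H_\varepsilon(W)$ give
\[
\int_{\partial\Omega}H_\varepsilon(e(g))\cdot n\,\d\hd^1\leq|DW|_*(\Omega)+\int_{\partial\Omega}|W-e(g)|\,\d\hd^1
\]
for every $W$.
By \eqref{eq:boundary}, the left-hand side tends to $\D(\psi)=\min\E$ as $\varepsilon\to0$.
\end{proof}

Since $e$ is periodic, it also calibrates problems with an interior source of mass $2\pi$.
The \emph{curvature measure} $\kappa$ of $\Omega$ is the image of $\leb^1\restr(0,2\pi)$ under the almost everywhere defined map which sends $\alpha$ to the boundary point with outer normal $e(\alpha)$.
For a polygon it places the exterior angle at each vertex.
The \emph{medial axis} is the set of points in $\Omega$ with more than one nearest boundary point.
Up to an $\hd^1$-null set it is the jump set of $\nabla d$, where $d=\dist(\cdot,\partial\Omega)$.
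A lower bound by the Laplacian, similar to the one below, was used by Aviles and Giga \cite{AG} to single out $d$ among solutions of the eikonal equation.
Here the competitors are arbitrary mass fluxes.

\begin{theorem}[Medial axes as optimal networks]\label{thm:medial}
Let $\tau=\tau^\circ$ and $P\in\Omega$.
Every mass flux $\flux$ from $2\pi\delta_P$ to $\kappa$ satisfies $\E(\flux)\geq\hd^1(\partial\Omega)$.
If $P$ is the center of a largest disk in $\Omega$, then this bound is attained, and every optimal flux has the cost measure $\lambda_\flux=-\Delta d\restr\Omega$.
In particular, its network is the medial axis up to an $\hd^1$-null set.
\end{theorem}
\begin{proof}
Choose coordinates in which $0\in\partial\Omega$ is not a corner and $n(0)=e(0)$.
Adding to $\flux$ the segment from $0$ to $P$ with mass $2\pi$ gives a mass flux from $2\pi\delta_0$ to $\kappa$.
Let $u$ be its image.
The boundary datum satisfies $e(g)=n$ almost everywhere.
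The added segment does not change the diffuse part, and the jump heights of $u$ agree with $\pm|\theta|$ modulo $2\pi$, where $\theta$ belongs to $\flux$.
Hence $W=e(u)$ has jumps of size $2|\sin(|\theta|/2)|\leq\tau^\circ(|\theta|)$.
So \eqref{eq:rankone} holds with $h=n$ and $\lambda=\lambda_\flux$, and Lemma~\ref{lem:cal} gives $\E(\flux)\geq\hd^1(\partial\Omega)$.

Suppose that equality holds.
Then $W=\nabla w$, where $w$ is convex, satisfies $|\nabla w|=1$, and is constant on $\partial\Omega$, say zero.
Inequality \eqref{eq:support} gives $w\geq-d$.
Following the ray from a point $x$ of differentiability in the direction $\nabla w(x)$ up to $\partial\Omega$ gives $0\geq w(x)+d(x)$.
Thus $w=-d$.
The trace of $-\nabla d$ on $\partial\Omega$ is $n$, so $\lambda_\flux=\tr\bar DW=-\Delta d\restr\Omega$.

It remains to attain the bound when $P$ maximizes $d$.
First let $\Omega$ be a polygon.
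The closure of its medial axis is a tree with straight edges which contains $P$ and whose leaves are the vertices of $\Omega$.
We route the mass from $P$ to the leaves along this tree.
Let $x\neq P$ be an inner point of an edge, with nearest boundary points in the directions $n_1$ and $n_2$.
The two segments from $x$ to these points meet the tree only at $x$.
They cut $\Omega$ into two sectors, and the curvature in each sector equals its opening angle.
From $d(x)\leq d(P)\leq d(x)-n_i\cdot(P-x)$ we get $n_i\cdot(P-x)\leq0$ for $i=1,2$, so $P$ does not lie in a sector of angle less than $\pi$.
The mass passing through $x$ is therefore the angle $\alpha\leq\pi$ between $n_1$ and $n_2$.
Its cost $\tau^\circ(\alpha)=|n_1-n_2|$ is the density of $-\Delta d$ on the edge.
Hence the tree has weighted length $-\Delta d(\Omega)=\hd^1(\partial\Omega)$.

For general $\Omega$, the largest disk around $P$ touches $\partial\Omega$ at two or three points whose normals have $0$ in their convex hull.
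Approximate $\Omega$ by circumscribed polygons which include the tangents at these points.
Then $P$ is the center of a largest disk in each polygon.
The perimeters converge to $\hd^1(\partial\Omega)$, and the curvature measures converge weakly-* to $\kappa$.
The trees constructed above carry masses at most $\pi$, so their fluxes are bounded.
A weak-* limit point is a mass flux from $2\pi\delta_P$ to $\kappa$ with cost at most $\hd^1(\partial\Omega)$.
\end{proof}

For a polygon this optimal flux is a finite tree, and for a disk it is entirely diffuse.
For a noncircular ellipse it consists of a straight trunk on the major axis and a diffuse flux along the normals.

\section{Discussion}

For one boundary source and boundary sinks, uniqueness for all data and the existence of constant calibrations for all data are the same property of the cost, and three sinks suffice to test it.
When the property holds, the search over topologies is replaced by a single convex problem.

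Convex position entered the sufficiency proof only through the lower bound \eqref{eq:weak}, where it fixes the order of the sinks.
The proof of Proposition~\ref{prop:finite} works for arbitrary points in any dimension.
Conversely, the sinks of any tree can be ordered so that every edge serves consecutive ones.
Under \eqref{eq:angle}, the least weighted length for finitely many sinks in arbitrary position is therefore the minimum of the cone program in \eqref{eq:socp} over their orderings.
This minimization remains a combinatorial problem.

For the classical costs, Theorem~\ref{thm:main} is a negative result, and it makes no statement about calibrations that depend on $x$.
We also do not know whether every smooth, strictly concave cost with \eqref{eq:angle} is the boundary distance of a nonnegatively curved surface.

\begin{thebibliography}{99}
\bibitem{ABD} G.~Alberti, G.~Bouchitt\'e, and G.~Dal Maso. The calibration method for the Mumford--Shah functional and free-discontinuity problems. \emph{Calc. Var. Partial Differential Equations}, 16:299--333, 2003.
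\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{AG} P.~Aviles and Y.~Giga. The distance function and defect energy. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 126:923--938, 1996.
\bibitem{Ba} M.~Basok, D.~Cherkashin, N.~Rastegaev, and Y.~Teplitskaya. On uniqueness in Steiner problem. \emph{Int. Math. Res. Not.}, 2024(10):8819--8838, 2024.
\bibitem{BO} M.~Bonafini and \'E.~Oudet. A convex approach to the Gilbert--Steiner problem. arXiv:1810.05417, 2018.
\bibitem{BRW} A.~Brancolini, C.~Rossmanith, and B.~Wirth. Optimal micropatterns in 2D transport networks and their relation to image inpainting. \emph{Arch. Ration. Mech. Anal.}, 228:279--308, 2018.
\bibitem{BW} A.~Brancolini and B.~Wirth. General transport problems with branched minimizers as functionals of 1-currents with prescribed boundary. \emph{Calc. Var. Partial Differential Equations}, 57:82, 2018.
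\bibitem{BBI} D.~Burago, Y.~Burago, and S.~Ivanov. \emph{A Course in Metric Geometry}. American Mathematical Society, 2001.
\bibitem{CMS} G.~Caldini, A.~Marchese, and S.~Steinbr\"uchel. Generic uniqueness of optimal transportation networks. \emph{Calc. Var. Partial Differential Equations}, 62, 2023.
\bibitem{CP} M.~Carioni and G.~Patrini. A non-zero gap for the planar Mumford--Shah convex lifting and the nonexistence of crack-tip calibrations. arXiv:2611.26245, 2026.
\bibitem{ChP} D.~Cherkashin and F.~Petrov. Branching points in the planar Gilbert--Steiner problem have degree 3. \emph{Pure Appl. Funct. Anal.}, 10:331--338, 2025.
\bibitem{Co} R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.
\bibitem{DW} C.~Dirks and B.~Wirth. An adaptive finite element approach for lifted branched transport problems. arXiv:2003.13797, 2020.
\bibitem{Fu} D.~Futer, A.~Gnepp, D.~McMath, B.~A. Munson, T.~Ng, S.-H. Pahk, and C.~Yoder. Cost-minimizing networks among immiscible fluids in $\R^2$. \emph{Pacific J. Math.}, 196(2), 2000.
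\bibitem{Gi} E.~N. Gilbert. Minimum cost communication networks. \emph{Bell System Tech. J.}, 46:2209--2227, 1967.
\bibitem{LM} G.~Lawlor and F.~Morgan. Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms. \emph{Pacific J. Math.}, 166:55--83, 1994.
\bibitem{MM} A.~Marchese and A.~Massaccesi. An optimal irrigation network with infinitely many branching points. arXiv:1408.2406, 2014.
\bibitem{RTW} J.~H. Rubinstein, D.~A. Thomas, and N.~C. Wormald. Steiner trees for terminals constrained to curves. \emph{SIAM J. Discrete Math.}, 10:1--17, 1997.
\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Ts} L.-C. Tsai. High moments of the SHE in the clustering regimes. arXiv:2304.14375, 2023.
\bibitem{Vo} M.~G. Volz, M.~Brazil, C.~J. Ras, K.~J. Swanepoel, and D.~A. Thomas. The Gilbert arborescence problem. \emph{Networks}, 61:238--247, 2013.
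\bibitem{Xia} Q.~Xia. Optimal paths related to transport problems. \emph{Commun. Contemp. Math.}, 5:251--279, 2003.
\end{thebibliography}

\end{document}
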